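\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rP}{\mathcal{P}}
\newcommand{\rH}{\mathcal{H}}
\newcommand{\rM}{\mathcal{M}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\bA}{\overline{A}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Err}{Err}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}
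\allowdisplaybreaks

\begin{document}
\title{The optimal mean-field rate of a consensus-based algorithm for min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Huang and Warnett \cite{HW} proved a quantitative mean-field limit, on bounded time intervals, for the consensus-based min-max algorithm of \cite{BHQ}. We determine the optimal exponent in this limit. Suppose that the cost is bounded, that its local Lipschitz constant grows with degree $s$, and that the initial law has $q>2s+1$ moments. For every $p\le q$ the pathwise $L^p$ error is then $O(N^{-\gamma})$ with $\gamma=\min\{\frac12,1-\frac1q,\frac{q}{2sp}\}$, and no larger exponent is possible. For $p<q$ and sufficiently strong drift, the same bound holds on the whole time axis.

\section{Introduction}

In a sequential zero-sum game with cost $\rE:\RR^{d_1}\times\RR^{d_2}\to\RR$, the first player has to solve
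\begin{equation}
\min_{x\in\RR^{d_1}}\max_{y\in\RR^{d_2}}\rE(x,y).\tag{Min-Max}
\end{equation}
Borghi, Huang and Qiu \cite{BHQ} designed a method for this problem that needs neither derivatives nor convexity. It belongs to the family of consensus-based optimization (CBO) methods \cite{PTTM,CCTT}, in which particles move randomly towards a weighted average of their positions.

Put $\omega_\alpha:=e^{-\alpha\rE}$ and $\omega_{-\beta}:=e^{\beta\rE}$, where $\alpha,\beta>0$. The method uses two nested weighted means,
\[
\mathbb{Y}_\beta(\rho^Y,x):=\frac{\int y\,\omega_{-\beta}(x,y)\diff\rho^Y(y)}{\int\omega_{-\beta}(x,y)\diff\rho^Y(y)},\qquad
\mathbb{X}_{\alpha,\beta}(\rho^X,\rho^Y):=\frac{\int x\,\omega_\alpha(x,\mathbb{Y}_\beta(\rho^Y,x))\diff\rho^X(x)}{\int\omega_\alpha(x,\mathbb{Y}_\beta(\rho^Y,x))\diff\rho^X(x)}.
\]
Consider $N$ particles $Z^i=(X^i,Y^i)$ with empirical measures $\rho_t^{X,N}$ and $\rho_t^{Y,N}$. Write $m_t:=\mathbb{X}_{\alpha,\beta}(\rho_t^{X,N},\rho_t^{Y,N})$ and $n_t(x):=\mathbb{Y}_\beta(\rho_t^{Y,N},x)$. For $\lambda,\sigma>0$ the particles solve
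\begin{equation}\label{cbo}
\diff Z^i_t=-\lambda(Z^i_t-A^i_t)\diff t+\sigma D(Z^i_t-A^i_t)\diff B^i_t,\qquad A^i_t:=(m_t,n_t(X^i_t)).\tag{CBO}
\end{equation}
The $B^i$ are independent Brownian motions in $\RR^{d_1+d_2}$. The $Z_0^i$ are i.i.d.\ with law $\rho_0$ and independent of the $B^i$. The matrix $D(x,y)$ is block diagonal. Its blocks $D_1(x)$ and $D_2(y)$ vanish at the origin and are Lipschitz for the Frobenius norm. We set $\hs:=\sigma\max\{\operatorname{Lip}D_1,\operatorname{Lip}D_2\}$. This covers isotropic noise $D_i(u)=|u|\,\mathrm{id}$, and anisotropic noise $D_i(u)=\operatorname{diag}(u)$, for which $\hs=\sigma$.

We compare $Z^i$ with the solution $\bZ^i=(\bX^i,\bY^i)$ of the mean-field equation
\begin{equation}\label{mf}
\diff\bZ^i_t=-\lambda(\bZ^i_t-\bA^i_t)\diff t+\sigma D(\bZ^i_t-\bA^i_t)\diff B^i_t,\qquad\bA^i_t:=(\bar m_t,\bar n_t(\bX^i_t)),\tag{MF CBO}
\end{equation}
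with $\bZ^i_0=Z^i_0$. Here $\bar m_t:=\mathbb{X}_{\alpha,\beta}(\bar\rho_t^X,\bar\rho_t^Y)$ and $\bar n_t(x):=\mathbb{Y}_\beta(\bar\rho_t^Y,x)$, where $\bar\rho^X_t$ and $\bar\rho^Y_t$ are the laws of $\bX^i_t$ and $\bY^i_t$. This is the synchronous coupling \cite{Szn}. Its error does not depend on $i$, and we denote it by
\[
\Err_p(N,T):=\Big(\EE\sup_{0\le t<T}|Z^i_t-\bZ^i_t|^p\Big)^{1/p},\qquad T\in(0,\infty].
\]

\subsection{Motivation}

The convergence theory of \cite{BHQ} concerns \eqref{mf}. To apply it to the algorithm one needs a bound on $\Err_p$. Huang and Warnett \cite[Theorem 1.3]{HW} gave the first one. Under Assumptions \ref{A1} and \ref{A2} below, for a product initial law with $q\ge2s+4$ moments, $p\le q/2$ and $T<\infty$, they bound $\Err_p(N,T)$ by $CN^{-\gamma_{\rm HW}}$ with
\[
\gamma_{\rm HW}=\min\Big\{\frac12,\ \frac{q-p}{2p^2},\ \frac{q-(2+s)}{2(2+s)^2}\Big\}.
\]
Their proof extends that of Gerber, Hoffmann and Vaes \cite{GHV} for classical CBO. One isolates the event that an empirical moment is large and estimates its contribution by H\"older's inequality. With this method the Monte Carlo rate $N^{-1/2}$ requires a number of moments that is quadratic in $p$ and in $s$. The requirement $q\ge p^2+p$ also appears in the recent analysis of other CBO variants in \cite{Haug}. Fewer moments suffice if one restricts the expectation to a good event \cite{FKR,Haug}.

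Bounds that are uniform in time are known for several related models. Gerber, Hoffmann, Kim and Vaes \cite{GHKV} treat classical CBO with small noise and a bounded, globally Lipschitz objective. Modified and kinetic models are treated in \cite{HK,BEZ,CLS,HHK}. Bayraktar, Ding, Ekren and Zhou \cite{BDEZ} treat a two-player saddle point algorithm on a compact domain. In all these models each population has a single consensus point. In \eqref{cbo}, every $Y^i$ has its own target $n_t(X^i_t)$, so the drift need not contract the $Y$-population.

This paper answers two questions about \eqref{cbo}: what the true exponent is, and whether it persists for $T=\infty$.

\subsection{Main Results}

We write $\rP_q$ for the set of probability measures on $\RR^{d_1+d_2}$ with finite $q$-th moment. The assumptions on the cost are those of \cite{HW}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There is $c>0$ such that $|\rE|\le c$.
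\item\label{A2} There are $C_\rE>0$ and $s\ge0$ such that $|\rE(z)-\rE(z')|\le C_\rE(1+|z|+|z'|)^s|z-z'|$ for all $z,z'\in\RR^{d_1+d_2}$.
\end{enumerate}
The initial law need not be a product. We allow fewer moments than the existence theory of \cite{HW}, so we begin with well-posedness.

\begin{theorem}[Existence and uniqueness]\label{thm:wp}
Assume \ref{A1}, \ref{A2} and $\rho_0\in\rP_{2s+1}$. Then \eqref{cbo} has a unique global strong solution. Equation \eqref{mf} has a global strong solution, which is unique among those with locally bounded first moment. For all $l\ge2$ and $T<\infty$ there is $C$ such that
\begin{equation}\label{eq:condmom}
\EE\Big[\sup_{t\le T}|\bZ^i_t|^l\ \Big|\ Z^i_0\Big]\le C(1+|Z^i_0|)^l.
\end{equation}
\end{theorem}

Our main result involves the exponents
\[
\gamma_0:=\min\Big\{\frac12,\ 1-\frac1q\Big\},\qquad
\gamma:=\min\Big\{\frac12,\ 1-\frac1q,\ \frac{q}{2sp}\Big\},
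\]
where the last entry is omitted if $s=0$.

\begin{theorem}[Mean-field limit]\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $q>2s+1$, $\rho_0\in\rP_q$, $0<p\le q$ and $T<\infty$. Then there is $C$ independent of $N$ such that
\[
\Err_p(N,T)\le CN^{-\gamma}.
\]
For the component $X^i-\bX^i$ alone, the bound holds with $\gamma_0$ in place of $\gamma$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
Let $s\ge0$, $q>2s+1$, $0<p\le q$ and $\gamma'>\gamma$. Take $d_1=1$, $d_2=2$, anisotropic noise, and any $\lambda,\sigma,\alpha,\beta,T>0$. There are a cost satisfying \ref{A1} and \ref{A2}, and a product law $\rho_0\in\rP_q$, such that
\[
N^{\gamma'}\Err_p(N,T)\to\infty\qquad\text{as }N\to\infty.
\]
For $p>q$ there are such a cost and such a law with $\Err_p(N,T)=\infty$ for all $N$.
\end{theorem}

We say that \eqref{mf} \emph{reaches consensus} if $\EE|\bZ^i_t-z_\infty|\to0$ as $t\to\infty$ for some $z_\infty\in\RR^{d_1+d_2}$.

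\begin{theorem}[Mean-field limit for all times]\label{thm:uit}
Assume \ref{A1} and \ref{A2}. Let $q>2s+1$ and $\rho_0\in\rP_q$.
\begin{enumerate}[label=(\alph*)]
\item There is $\Lambda_0=\Lambda_0(s,q)$ with the following property. If $\lambda\ge\Lambda_0\hs^2$ and \eqref{mf} reaches consensus, then there are events $\Omega_N$ such that, for $0<p\le q$,
\[
\PP(\Omega_N^c)\le CN^{-q\gamma_0},\qquad\Big(\EE\Big[\one_{\Omega_N}\sup_{t\ge0}|Z^i_t-\bZ^i_t|^p\Big]\Big)^{1/p}\le CN^{-\gamma}.
\]
\item For $0<p<q$ there is $\Lambda_1=\Lambda_1(s,p,q)$ with the following property. If $\lambda\ge\Lambda_1(1+c\alpha+c\beta)\hs^2$, then \eqref{mf} reaches consensus and
\[
\Err_p(N,\infty)\le CN^{-\gamma}.
\]
\end{enumerate}
In both parts $C$ is independent of $N$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} covers the whole range of \cite[Theorem 1.3]{HW}. In that range $\gamma\ge\gamma_{\rm HW}$, and the inequality is strict unless $\gamma_{\rm HW}=\frac12$, because $sp<\max\{p,s+2\}^2$. For $p=2$, the Monte Carlo rate is obtained in \cite{HW} when $q\ge(s+2)(s+3)$. Here $q\ge2$ and $q>2s+1$ suffice. Thus $q\ge6$ becomes $q\ge2$ for Lipschitz costs, and $q\ge12$ becomes $q>3$ for the class $s=1$ studied in \cite{BHQ}.
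\end{remark}

\begin{remark}
If $\rE$ does not depend on $y$, the $X^i$ perform classical CBO. For bounded Lipschitz objectives and $p\ge2$, we then get the rate $N^{-1/2}$ in $L^p$ from $p$ moments, instead of the $p^2+p$ moments in \cite{GHV}. We make no claim about rates for $q\le2s+1$, and we have not optimized $\Lambda_0$ and $\Lambda_1$.
\end{remark}

The proof of Theorem \ref{thm:main} does not use Wasserstein stability. All the errors $X^j-\bX^j$ start from zero and are driven by the same process $m-\bar m$. They can therefore be controlled in an empirical norm of very high order, even if the positions have heavy tails. The same is true of $Y^j-\bY^j$, in a norm of lower order, once the $O(1)$ particles starting beyond radius $N^{1/q}$ are set aside. This leads to a linear Gr\"onwall inequality, conditionally on the initial data.

Two ingredients come from earlier work. Stability estimates that need moments of only one of the two configurations were introduced in \cite{GHV}. Subtracting the ordinary mean from the weighted mean, so as to gain an integrable factor in Gr\"onwall's inequality, is the idea of \cite{GHKV}.

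\subsection{Paper structure}

Section \ref{sec:lem} contains the stability, moment and sampling estimates. Sections \ref{sec:wp}--\ref{sec:uit} prove the four theorems in order. Two standard inequalities are in Appendix \ref{app:aux}, and a long-time bound for \eqref{cbo} is proved in Appendix \ref{app:long}.

\section{Necessary Lemmas}\label{sec:lem}

Assumptions \ref{A1} and \ref{A2} are in force from now on. Constants $C$ are deterministic and independent of $N$. We put $K:=e^{2c\max\{\alpha,\beta\}}$, so both weights take values in $[K^{-1/2},K^{1/2}]$. Matrices carry the Frobenius norm. For a family $u=(u^j)_{1\le j\le N}$ we write
\[
\av u:=\frac1N\sum_{j=1}^Nu^j,\qquad|u|_l:=\av{|u|^l}^{1/l}.
\]
The coupling error is $U^j=(\xi^j,\eta^j):=Z^j-\bZ^j$, and $R^j_0:=1+|Z^j_0|$. We denote by $\EE_0$ the expectation given all initial positions, and by $\EE_1$ the expectation given $Z^1_0$ only. The norm
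\[
\|V\|_l:=(\EE_0|V|^l)^{1/l}
\]
is always the conditional one.

Given $q>2s+1$, fix $r\in(2s+1,2s+2]$ with $r<q$, and define
\begin{equation}\label{eq:exp}
\frac1a:=1-\frac{2s+1}r,\qquad\frac1b:=1-\frac{s+1}r=\frac1a+\frac sr.
\end{equation}
Then $2\le b\le a<\infty$. We also set
\[
k:=\max\{a,2q,4\},\qquad\ell:=\Big\lceil\frac q{q-r}\Big\rceil,\qquad k_0:=r\ell k,\qquad\varepsilon:=N^{-\gamma_0}.
\]

\subsection{Stability estimate for the weighted means}

\begin{lemma}[Weights and weighted means]\label{lem:basic}
For $\omega\in\{\omega_\alpha,\omega_{-\beta}\}$ and all $z,\bar z$,
\begin{equation}\label{eq:lip}
|\omega(z)-\omega(\bar z)|\le C\min\{1,(1+|\bar z|)^s|z-\bar z|\}.
\end{equation}
Let $w,\bar w$ be families of positive weights and $u,\bar u$ families of vectors. Put $v:=u-\bar u$ and $M:=\av{wu}/\av w$. For every vector $\bar M$ and every number $w_0$,
\begin{equation}\label{eq:id}
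\av w\,(M-\bar M-\av v)=\av{(w-w_0)(v-\av v)}+\av{(w-\bar w)(\bar u-\bar M)}+\av{\bar w(\bar u-\bar M)}.
\end{equation}
The same identity holds with an expectation in place of $\av\cdot$.
\end{lemma}

\begin{proof}
For \eqref{eq:lip}, use \ref{A2} and \ref{A1} if $|z-\bar z|\le1$, and \ref{A1} alone otherwise. Both sides of \eqref{eq:id} equal $\av{wu}-\av w\bar M-\av w\av v$.
\end{proof}

The next lemma is deterministic and concerns a fixed time, which we omit. Define
\[
g^j=(g^X,g^{Y,j}):=A^j-\bA^j-\av U.
\]
The first component does not depend on $j$. Put
\begin{align*}
\Delta&:=|\xi|_a+|\chi\eta|_b+|\eta|_2,&\Sigma&:=|U-\av U|_2,\\
\Gamma&:=|g^X|+|\chi g^Y|_b+|g^Y|_2,&S&:=\av{|Z|},
\end{align*}
where the labels $\chi^j\in\{0,1\}$ will be chosen in Section \ref{sec:iid}. Note that $\Sigma\le\Delta$ and $|g|_2\le\Gamma$. The sampling errors are $J^0$ and $J=(J^i)_{1\le i\le N}$, given by
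\[
J^0:=\frac1N\sum_j\omega_\alpha(\bX^j,\bar n(\bX^j))(\bX^j-\bar m),\qquad
J^i:=\frac1N\sum_j\omega_{-\beta}(\bX^i,\bY^j)(\bY^j-\bar n(\bX^i)).
\]

\begin{lemma}[Stability estimate]\label{lem:stab}
Let $\delta\in(0,1]$, $R^j\ge1$ and $C_*\ge1$ satisfy $|\bZ^j|\le\delta R^j$ for all $j$, and $|\bar m|+\sup_x|\bar n(x)|\le C_*\delta$. Put $Q:=\av{\chi R^r}$, $\Theta:=\av{(1-\chi)R}$ and
\[
H:=\Theta+\av{1-\chi}^{1/2}+Q\one_{\{Q>C_*\}}+\delta^{-1}\big(|J^0|+|J^1|+|J|_k\big).
\]
Then
\begin{align}
\Gamma&\le C_1\min\{1,S^{1/b}\}\,\Sigma+C_1\delta(\Delta+H),\label{eq:stab1}\\
|g^{Y,1}|&\le C_1\Sigma+C_1\delta H+C_1\delta\min\{1,(R^1)^s(|\xi^1|+\Delta)\},\label{eq:stab2}
\end{align}
where $C_1$ depends only on $C_*,\alpha,\beta,r$ and the constants in \ref{A1} and \ref{A2}.
\end{lemma}

\begin{proof}
\step{Step 1: The inner mean.} Fix $i$. Apply \eqref{eq:id} with $u=Y$, $\bar u=\bY$, $\bar M=\bar n(\bX^i)$ and
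\[
w^j=\omega_{-\beta}(X^i,Y^j),\qquad\bar w^j=\omega_{-\beta}(\bX^i,\bY^j),\qquad w_0=\omega_{-\beta}(0,0).
\]
The left side is $\av w\,g^{Y,i}$, and the last term on the right is $J^i$. By \eqref{eq:lip} we have $|w^j-w_0|^b\le C\min\{1,|X^i|+|Y^j|\}$. By Cauchy--Schwarz and $b\ge2$, the first term is therefore at most $C\min\{1,(|X^i|+S)^{1/b}\}\Sigma$.

The second term is at most $C\delta(\Theta+\av{\chi R|w-\bar w|})$. We always have $\av{\chi R|w-\bar w|}\le CQ$. If $Q\le C_*$, then \eqref{eq:lip} and H\"older's inequality with $\frac{s+1}r+\frac1b=1$ also give
\[
\av{\chi R|w-\bar w|}\le C(R^i)^s\,\frac1N\sum_j\chi^j(R^j)^{s+1}(|\xi^i|+|\eta^j|)\le C(R^i)^s(|\xi^i|+|\chi\eta|_b).
\]
With $\psi^i:=\one_{\{Q\le C_*\}}\min\{1,(R^i)^s(|\xi^i|+\Delta)\}$ we conclude that
\[
|g^{Y,i}|\le C\min\{1,(|X^i|+S)^{1/b}\}\Sigma+C\delta(H+\psi^i)+C|J^i|.
\]
For $i=1$ this gives \eqref{eq:stab2}. H\"older's inequality with $\frac1b=\frac1a+\frac sr$, and the bound $\psi^i\le1$, show that
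\[
|\chi\psi|_b\le C\Delta,\qquad|\psi|_2\le|\chi\psi|_b+\av{1-\chi}^{1/2}\le C\Delta+H.
\]
Hence $|\chi g^Y|_b+|g^Y|_2$ obeys the bound in \eqref{eq:stab1}.

\step{Step 2: The outer mean.} Apply \eqref{eq:id} with $u=X$, $\bar u=\bX$, $\bar M=\bar m$ and
\[
w^j=\omega_\alpha(X^j,n(X^j)),\qquad\bar w^j=\omega_\alpha(\bX^j,\bar n(\bX^j)),\qquad w_0=\omega_\alpha(0,0).
\]
The left side is $\av w\,g^X$ and the last term is $J^0$. Since $|n(x)|\le KS$, the first term is at most $C\min\{1,S^{1/b}\}\Sigma$. The second term is again at most $C\delta(\Theta+\av{\chi R|w-\bar w|})$. If $Q>C_*$, this is at most $C\delta H$. If $Q\le C_*$, we use $n(X^j)-\bar n(\bX^j)=g^{Y,j}+\av\eta$ to get
\[
\av{\chi R|w-\bar w|}\le C\big\langle\chi R^{s+1}(|\xi|+|g^Y|+|\av\eta|)\big\rangle\le C(\Delta+|\chi g^Y|_b).
\]
Step 1 and $\delta\le1$ complete the proof.
\end{proof}

\subsection{Moment estimates for the dynamics}

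Let $B$ collect all the Brownian motions. For a process $V$, a stopping time $\tau\le\infty$, $l\ge2$ and $\mu\in\RR$, put
\[
[V]_{l,\mu}:=\Big(\EE_0\int_0^\tau e^{l\mu t}|V_t|^l\diff t\Big)^{1/l}.
\]
The time $\tau$ will be clear from the context, and we drop $l,\mu$ when they are fixed. By H\"older's inequality, $[V]_{l',\mu'}\le C[V]_{l,\mu}$ if $l'\le l$ and $\mu'<\mu$. Given the initial data, the solutions below have moments of all orders on bounded intervals. When we absorb a term into the left side of an inequality, we first replace $\tau$ by $\tau\wedge T'$ and then let $T'\to\infty$.

A seminorm on families is called \emph{admissible} for $l$ if it has the form
\[
|u|_*=\Big(\sum_j\pi_j|u^j|^{l_*}\Big)^{1/l_*},\qquad2\le l_*\le l,\quad\pi_j\ge0,\quad\sum_j\pi_j\le1.
\]
The $\pi_j$ may depend on the initial data. The choice $|u|_*=|u^1|$ covers the case of a single process.

\begin{lemma}[Linear estimates]\label{lem:lin}
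Let $|\cdot|_*$ be admissible for $l$, and write $[\cdot]=[\cdot]_{l,\mu}$.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} If $\diff V^j=-\lambda(V^j-f^j)\diff t+G^j\diff B$ and $\mu<\lambda$, then
\[
[|V|_*]\le(\lambda-\mu)^{-1/l}|V_0|_*+\frac\lambda{\lambda-\mu}[|f|_*]+\sqrt{\frac l{2(\lambda-\mu)}}\,[|G|_*].
\]
\item\label{L2} If $\diff V^j=f^j\diff t+G^j\diff B$ and $\mu>0$, then
\[
\big\|\sup_{t\le\tau}|V_t|_*\big\|_l\le|V_0|_*+C_{l,\mu}\big([|f|_*]+[|G|_*]\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may set $f$ and $G$ to zero after $\tau$. In case \ref{L1}, variation of constants and Lemma \ref{lem:zakai} give
\[
\big\||V_t|_*\big\|_l\le e^{-\lambda t}|V_0|_*+\lambda\int_0^te^{-\lambda(t-u)}\big\||f_u|_*\big\|_l\diff u+\Big(l\int_0^te^{-2\lambda(t-u)}\big\||G_u|_*\big\|_l^2\diff u\Big)^{1/2}.
\]
Multiply by $e^{\mu t}$ and apply Young's convolution inequality in $L^l$ and in $L^{l/2}$. In case \ref{L2}, the seminorm of the martingale part is a submartingale. Apply Doob's inequality, Lemma \ref{lem:zakai}, and H\"older's inequality in time.
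\end{proof}

We say that a process $V$ \emph{follows} a process $A$ if
\[
\diff V=-\lambda(V-A)\diff t+G\diff B\qquad\text{with }|G|\le\hs|V-A|.
\]
Thus $Z^j$ follows $A^j$, $\bZ^j$ follows $\bA^j$, and $U^j$ follows $A^j-\bA^j=\av U+g^j$. The same holds for the $X$- and $Y$-components separately.

\begin{corollary}[One process]\label{cor:one}
Let $\lambda\ge16l\hs^2$, $0<\mu\le\lambda/2$ and $\tau=\infty$. Suppose that $V$ follows $A$, and let $z$ be an adapted $C^1$ process with $z_0=0$. Then
\[
\big\|\sup_{t\ge0}e^{\mu t/2}|V_t-z_t|\big\|_l+\big\|\sup_{t\ge0}|z_t|\big\|_l\le C\big(|V_0|+[A-z]_{l,\mu}+[\dot z]_{l,\mu}\big).
\]
\end{corollary}

\begin{proof}
The process $W=V-z$ solves the equation in \ref{L1} with $f=A-z-\dot z/\lambda$ and $|G|\le\hs(|W|+|A-z|)$. The assumptions give
\begin{equation}\label{eq:small}
\frac\lambda{\lambda-\mu}\le2,\qquad\hs\sqrt{\frac l{2(\lambda-\mu)}}\le\frac14.
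\end{equation}
So $[W]_{l,\mu}$ obeys the claimed bound. Now apply \ref{L2} to $z$, and to $e^{\mu t/2}W_t$ with rate $\mu/2$.
\end{proof}

\begin{corollary}[A family of processes]\label{cor:fam}
Let $|\cdot|_*$ be admissible for $l$, and let $0<\mu\le\lambda/2$. Suppose that $V^j_0=0$ and that $V^j$ follows $\av V+f^j$ for every $j$. If $\lambda\ge16l\hs^2$, then
\begin{align}
\big\|\sup_{t\le\tau}|V_t|_*\big\|_l&\le C\big([|f|_*]_{l,\mu}+[|f|_2]_{l,\mu}\big),\label{eq:fam1}\\
[|V-\av V|_2]_{l,\mu}&\le11\,[|f|_2]_{l,\mu}.\label{eq:fam2}
\end{align}
If $\tau\le T<\infty$, then \eqref{eq:fam1} holds for all $\lambda$ and $\hs$, with $C$ depending on $T$.
\end{corollary}

\begin{proof}
Put $W^j=V^j-\av V$ and $h^j=W^j-f^j$. Then $\diff V^j=-\lambda h^j\diff t+G^j\diff B$ with $|G^j|\le\hs|h^j|$, and
\[
\diff W^j=-\lambda\big(W^j-(f^j-\av f)\big)\diff t+(G^j-\av G)\diff B.
\]
Under \eqref{eq:small}, estimate \ref{L1} gives
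\[
[|h|_*]\le3[|f|_*]+2[|f|_2]+\tfrac14\big([|h|_*]+[|h|_2]\big).
\]
The choice $|\cdot|_*=|\cdot|_2$ yields $[|h|_2]\le10[|f|_2]$, hence \eqref{eq:fam2}. For a general seminorm we then get $[|h|_*]\le4[|f|_*]+6[|f|_2]$, and \ref{L2} gives \eqref{eq:fam1}.

If $\tau\le T$, derive the bound on $h$ with a negative rate for which \eqref{eq:small} holds. Norms with different rates are equivalent on $[0,T]$, so \eqref{eq:fam1} follows as before.
\end{proof}

\subsection{Convergence of the weighted means for i.i.d.\ samples}\label{sec:iid}

Let $T\in(0,\infty]$ and $\nu\in(0,\lambda]$, and put $R^j:=1+\sup_{t<T}e^{\nu t}|\bZ^j_t|$. Each $R^j$ is a function of $(Z^j_0,B^j)$, so these variables are i.i.d. We work under the hypothesis
\begin{equation}\label{M}
\|R^j\|_{k_0}\le CR^j_0.\tag{M}
\end{equation}
For $T<\infty$ it follows from \eqref{eq:condmom}. For $T=\infty$ it is verified in Section \ref{sec:uit}. At time $t<T$, Lemma \ref{lem:stab} applies with
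\[
\delta=e^{-\nu t},\qquad C_*=1+2K\,\EE(R^1)^r,\qquad\chi^j=\one_{\{R^j_0\le L\}},\qquad L:=N^{1/q}.
\]
We keep these choices for the rest of the paper.

\begin{lemma}[Sampling error]\label{lem:samp}
Let $q>2s+1$ and $\rho_0\in\rP_q$, and assume \eqref{M}. Put $\rH:=[e^{-\nu t}H_t]_{k,\nu/2}$, where the time integral runs over $[0,T)$. Then
\[
(\EE_1\rH^q)^{1/q}\le C\big(\varepsilon+R^1_0/N\big).
\]
In particular $\EE\rH^q\le C\varepsilon^q$.
\end{lemma}

\begin{proof}
We have $L^{1-q}=L/N\le\varepsilon$. By \eqref{M},
\begin{equation}\label{eq:trunc}
\EE[(1-\chi^j)R^j]\le CL^{1-q}\le C\varepsilon,\qquad\EE[\chi^j(R^j)^l]\le C(1+L^l/N)\quad(l\le k_0).
\end{equation}
Let $u\in\{1,r\}$ and $2\le l\le k_0/u$. Let $\varphi^j$ be independent with $|\varphi^j|\le C\chi^j(R^j)^u$. By Theorem \ref{thm:ros} and \eqref{eq:trunc}, a sum over any subset of the indices satisfies
\begin{equation}\label{eq:ros}
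\Big(\EE\Big|\frac1N\sum_j(\varphi^j-\EE\varphi^j)\Big|^l\Big)^{1/l}\le C\big(N^{-1/2}+L^u/N\big).
\end{equation}
A single summand satisfies $\|\chi^j(R^j)^u/N\|_l\le CL^u/N$ for all initial data.

We claim that $H_t\le C\Theta+H'_t$, where $\EE_1(H'_t)^k\le C\varepsilon^k$ uniformly in $t$. There are three terms to check.

First, $\sum_{j\ge2}(1-\chi^j)$ is binomial with mean at most $\EE(R^1_0)^q$. Its moments are therefore bounded uniformly in $N$, and $\EE_1\av{1-\chi}^{k/2}\le CN^{-k/2}$.

Second, $C_*\ge1+\EE Q$, so $Q\one_{\{Q>C_*\}}\le C|Q-\EE Q|^\ell$. Separate the summand $j=1$ and use \eqref{eq:ros} with $u=r$ and $l=\ell k$. This gives
\[
\big(\EE_1|Q-\EE Q|^{\ell k}\big)^{1/k}\le C(N^{-1/2}+N^{r/q-1})^\ell\le CN^{-1/2}.
\]

Third, for $i\ge1$ we have $e^{\nu t}J^i_t=\frac1N\sum_j\phi^j(\bX^i_t)$, where
\[
\phi^j(x):=e^{\nu t}\omega_{-\beta}(x,\bY^j_t)(\bY^j_t-\bar n_t(x)).
\]
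For every $x$ we have $|\phi^j(x)|\le CR^j$ and $\EE\phi^j(x)=0$. By \eqref{eq:trunc}, it follows that $|\EE[\chi^j\phi^j(x)]|\le C\varepsilon$. The terms $(1-\chi^j)\phi^j$ contribute at most $C\Theta$. The terms $\chi^j\phi^j$ with $j\in\{1,i\}$ contribute at most $CL/N$ in $\|\cdot\|_k$. For the other terms, condition on $(Z^1_0,Z^i_0,B^i)$, which fixes $\bX^i_t$, and use \eqref{eq:ros} with $u=1$ and $l=k$. All these bounds are uniform in $i$, so they control $|J|_k$ as well as $|J^1|$. The same argument, without the variable $x$, applies to $J^0$. This proves the claim.

By \eqref{M}, $\|\Theta\|_k\le C\Theta_0$ with $\Theta_0:=\av{(1-\chi)R_0}$. Hence $\rH\le C\Theta_0+\rH'$, where $\EE_1(\rH')^k\le C\varepsilon^k$. The first summand of $\Theta_0$ is at most $R^1_0/N$. The sum of the others is independent of $Z^1_0$ and has mean at most $C\varepsilon$. By \eqref{eq:mz}, it differs from its mean by at most $C\varepsilon$ in $L^q$. Since $k\ge q$, the lemma follows.
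\end{proof}

\section{Proof of Theorem \ref{thm:wp}}\label{sec:wp}

The coefficients of \eqref{cbo} are locally Lipschitz. They grow at most linearly, because the consensus points are convex combinations of the positions. So \eqref{cbo} is well posed; see also \cite[Theorem 1.1]{HW}.

For \eqref{mf} we fix $T$, drop the particle index, and use Picard iteration. If $V$ follows $A$, then Lemma \ref{lem:zakai} and the inequalities of Doob and Gr\"onwall give
\begin{equation}\label{eq:std}
\big\|\sup_{u\le t}|V_u|\big\|_l^2\le C\Big(|V_0|^2+\int_0^t\|A_u\|_l^2\diff u\Big),\qquad t\le T.
\end{equation}

\step{Step 1: Moment bounds.} Given a process $Z=(X,Y)$, compute $m_t$ and $n_t$ from its marginal laws and put $A_t=(m_t,n_t(X_t))$. Let $\mathcal TZ$ be the solution of
\[
\diff V=-\lambda(V-A)\diff t+\sigma D(V-A)\diff B,\qquad V_0=Z_0.
\]
Set $Z^{(0)}\equiv Z_0$ and $Z^{(j+1)}=\mathcal TZ^{(j)}$. We have $|A_t|\le2K\,\EE|Z_t|$. By \eqref{eq:std}, the functions $v_j(t)=(\EE|Z^{(j)}_t|)^2$ satisfy $v_{j+1}(t)\le C(1+\int_0^tv_j)$. By induction $v_j(t)\le Ce^{Ct}$. The targets are thus uniformly bounded, and \eqref{eq:std} gives \eqref{eq:condmom} for all iterates with a common constant. It also gives \eqref{eq:condmom} for any solution with locally bounded first moment.

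\step{Step 2: Contraction.} Let $Z,Z'$ start from $Z_0$ and satisfy \eqref{eq:condmom}. Define
\[
d_t=d_t(Z,Z'):=\operatorname*{ess\,sup}\Big(\big\|\sup_{u\le t}|X_u-X'_u|\big\|_4+R_0^{-s}\big\|\sup_{u\le t}|Y_u-Y'_u|\big\|_2\Big).
\]
Use \eqref{eq:lip} and \eqref{eq:id} with expectations, taking for $\bar M$ the primed weighted mean. The last term of \eqref{eq:id} then vanishes, and
\[
|n_t(x)-n'_t(x')|\le C(1+|x'|)^s\Big(|x-x'|+\EE\big[(1+|Y'_t|)^{s+1}|Y_t-Y'_t|\big]\Big).
\]
By the conditional Cauchy--Schwarz inequality, the expectation is at most $C\,\EE[R_0^{2s+1}]\,d_t$. Hence $\|n_t(X_t)-n'_t(X'_t)\|_2\le CR_0^sd_t$. In the same way,
\[
|m_t-m'_t|\le C\,\EE\big[(1+|X'_t|)^{s+1}\big(|X_t-X'_t|+|n_t(X_t)-n'_t(X'_t)|\big)\big]\le Cd_t.
\]
Applying \eqref{eq:std} to the two components of $\mathcal TZ-\mathcal TZ'$, we obtain
\[
d_t(\mathcal TZ,\mathcal TZ')^2\le C\int_0^td_u(Z,Z')^2\diff u.
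\]
Moreover $d_T(\mathcal TZ,\mathcal TZ')$ is always finite, because the difference starts at zero and follows a bounded target. So $\sum_{j\ge1}d_T(Z^{(j+1)},Z^{(j)})<\infty$, and the iterates converge to a fixed point of $\mathcal T$ satisfying \eqref{eq:condmom}. Two fixed points coincide by Gr\"onwall's inequality. Since $T$ is arbitrary, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We prove an estimate that also applies when $T=\infty$. With $C_1$ from Lemma \ref{lem:stab}, put $S_*:=(22C_1)^{-b}$.

\begin{proposition}\label{prop:core}
Let $q>2s+1$ and $\rho_0\in\rP_q$, and assume \eqref{M}. Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $T<\infty$ and $\tau=T$;
\item $T=\infty$, $\lambda\ge16k\hs^2$ and $\tau=\inf\{t\ge T_0:S_t\ge S_*\}$, where $T_0<\infty$ is independent of $N$.
\end{enumerate}
Then, for $0<p\le q$,
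\begin{align}
\big\|\sup_{t\le\tau}(\Delta_t+|\xi^1_t|)\big\|_k&\le C\rH,\label{eq:core1}\\
\EE\sup_{t\le\tau}|U^1_t|^p&\le CN^{-\gamma p}.\label{eq:core2}
\end{align}
\end{proposition}

Theorem \ref{thm:main} follows from case (i) with $\nu=\lambda$. The assertion on the $X$-component follows from \eqref{eq:core1} and Lemma \ref{lem:samp}.

\begin{proof}
\step{Step 1: The Gr\"onwall inequality.} Let $[\cdot]=[\cdot]_{k,\nu/2}$, with the time integral stopped at $\tau\wedge t'$. On a bounded time interval we have $\Sigma_t\le Ce^{-\nu t}\Delta_t$. So in case (i), \eqref{eq:stab1} gives $\Gamma_t\le Ce^{-\nu t}(\Delta_t+H_t)$. In case (ii), we treat $t\le T_0$ in the same way and use $S_t<S_*$ for $T_0<t<\tau$. This gives
\[
\Gamma_t\le\tfrac1{22}\Sigma_t+Ce^{-\nu t}(\Delta_t+H_t),\qquad t<\tau.
\]
By \eqref{eq:fam2} applied to $U$, we have $[\Sigma]\le11[\Gamma]$, so the first term can be absorbed. In both cases,
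\begin{equation}\label{eq:Gam}
[\Gamma]\le C[e^{-\nu t}\Delta_t]+C\rH.
\end{equation}

The three seminorms that make up $\Delta$ are admissible for $k$, since $\chi$ depends only on the initial data. Apply \eqref{eq:fam1} to $\xi$ and to $\eta$. The function $\Phi(t'):=\EE_0\sup_{t\le\tau\wedge t'}\Delta_t^k$ then satisfies
\[
\Phi(t')\le C[\Gamma]^k\le C\rH^k+C\int_0^{t'}e^{-k\nu t/2}\Phi(t)\diff t.
\]
The kernel is integrable on $[0,\infty)$, so $\Phi(t')\le C\rH^k$ for all $t'$. Let $t'\to\infty$ and return to \eqref{eq:Gam}. We obtain
\begin{equation}\label{eq:all}
\big\|\sup_{t\le\tau}\Delta_t\big\|_k+[\Gamma]+[\Sigma]\le C\rH.
\end{equation}

\step{Step 2: A single particle.} Apply \eqref{eq:fam1} to $\xi$ with $|u|_*=|u^1|$. Since $|g^X|\le\Gamma$, this proves \eqref{eq:core1}. Next apply it to $\eta$ with the same seminorm and $(l,\mu)=(k/2,\nu/4)$. By \eqref{eq:stab2} and \eqref{eq:all},
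\[
\big\|\sup_{t\le\tau}|\eta^1_t|\big\|_{k/2}\le C\rH+C\Big\|\min\Big\{1,(R^1)^s\sup_{t\le\tau}(|\xi^1_t|+\Delta_t)\Big\}\Big\|_{k/2}.
\]
Since $sk\le k_0$, the Cauchy--Schwarz inequality, \eqref{M} and \eqref{eq:core1} give
\begin{equation}\label{eq:single}
\big\|\sup_{t\le\tau}|U^1_t|\big\|_{k/2}\le C\rH+C\min\{1,(R^1_0)^s\rH\}.
\end{equation}

\step{Step 3: Averaging over the initial data.} We have $p\le q\le k/2$, so it suffices to bound the $p$-th moment of the right side of \eqref{eq:single}. Lemma \ref{lem:samp} gives $\EE\rH^p\le C\varepsilon^p$. It also gives $\EE_1\rH^p\le C\varepsilon^p$ on the event $\{R^1_0\le\sqrt N\}$. The complement of this event has probability at most $CN^{-q/2}\le C\varepsilon^p$. With $\theta:=\min\{1,q/(sp)\}$ we therefore find
\[
\EE\sup_{t\le\tau}|U^1_t|^p\le C\varepsilon^p+C\,\EE\min\{1,(R^1_0)^s\varepsilon\}^p\le C\varepsilon^p+C\varepsilon^{\theta p}\,\EE(R^1_0)^{q}.
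\]
If $\theta=1$, then $\gamma=\gamma_0$. If $\theta<1$, then $s>1$ and $q>3$, so $\gamma_0=\frac12$ and $\gamma=\theta/2$. In both cases $\varepsilon^\theta=N^{-\gamma}$, which proves \eqref{eq:core2}.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{sec:opt}

We may assume $T<\infty$. In this section $c_0,c_1,\dots$ are positive constants independent of $N$.

\step{Step 1: The cases $\gamma=\gamma_0$ and $p>q$.} Take $\rE=0$, $Y_0=0$ and a symmetric $X_0$. Then $\bar m_t=0$, and $m_t=\av{X_t}$ is a martingale given the initial data. Since $\xi^1$ follows $m$,
\begin{equation}\label{eq:mean}
\EE_0\xi^1_t=(1-e^{-\lambda t})\av{X_0}.
\end{equation}
If $p>q$ and $X_0\in L^q\setminus L^p$, Jensen's inequality gives $\EE|\xi^1_T|^p=\infty$.

Now let $p\le q$ and $\gamma=\gamma_0$. Let $X_0$ be symmetric stable of index $q'$, where $q'=2$ if $q\ge2$, and $q'\in(q,2)$ otherwise. Then $\av{X_0}$ has the law of $N^{1/q'-1}X_0$, so
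\[
\EE|\xi^1_T|\ge c_0N^{-(1-1/q')}.
\]
The number $1-1/q'$ can be taken arbitrarily close to $\gamma_0$. This settles the case $p\ge1$. For $p<1$, define $\theta\in(0,1)$ by $1=\theta/p+(1-\theta)/q$. H\"older's inequality and Theorem \ref{thm:main} give
\[
c_0N^{-(1-1/q')}\le C\Err_p(N,T)^\theta N^{-(1-\theta)\gamma_0},
\]
and we conclude in the same way.

\step{Step 2: The example for $\gamma<\gamma_0$.} Now $\gamma=q/(2sp)<\frac12$, so $s>1$, $q>3$ and $p>2$. Choose $q'>q$ with $q'/(2sp)<\gamma'$. Let $X_0$ have density proportional to $(1+|x|)^{-q'-1}$. Let $\phi:\RR^2\to\RR^2$ be smooth and compactly supported, with $|\phi|\le2$, $\phi(y)=0$ for $|y|\le1$, and $\phi(y)=y$ for $|y|=2$. Put
\[
\rE(x,y):=v(x)\cdot\phi(y),\qquad v(x):=\big(\cos|x|^{s+1},\ \sin|x|^{s+1}\big).
\]
This cost satisfies \ref{A1} with $c=2$, and \ref{A2}. Let $Y_0$ be independent of $X_0$. With probability $1/(8K)$ it is uniform on the circle $\{|y|=2\}$, and otherwise it is zero. We will show that if $X^1_0$ is of order $N^{1/(2s)}$, then an error of order $N^{-1/2}$ in $X^1$ causes an error of order one in $Y^1$.

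We have $\bar n_t(x)=F_t(v(x))$, where
\[
F_t(u):=\frac{\EE[\bY_te^{\beta u\cdot\phi(\bY_t)}]}{\EE[e^{\beta u\cdot\phi(\bY_t)}]},\qquad|u|\le1.
\]
Since $\phi(Y_0)=Y_0$, the Jacobian $\nabla F_0(u)$ is $\beta$ times the covariance matrix of an exponential tilt of $Y_0$. It is positive definite, uniformly on the unit disc. As $t\to0$ we have $\EE\sup_{t'\le t}|\bY_{t'}-Y_0|\to0$, and so $\nabla F_t\to\nabla F_0$ uniformly on the disc. Hence there is $t_0\in(0,T]$ such that
\begin{equation}\label{eq:bilip}
|\bar n_t(x)-\bar n_t(x')|\ge c_1|v(x)-v(x')|\quad(t\le t_0),\qquad K\,\EE\sup_{t\le t_0}|\bY_t|\le\frac12.
\end{equation}

\step{Step 3: Conditioning on a distant particle.} For $\kappa\in(0,1]$, to be fixed below, let
\[
I_N:=\{\kappa N^{1/(2s)}\le X^1_0\le2\kappa N^{1/(2s)}\}.
\]
Write $\PP'$ and $\EE'$ for probability and expectation given $I_N$. Let $\hat X^j$ be the $X$-particles for the zero cost, with the same initial data and noise, and put $\hat\xi:=\hat X^1-\bX^1$.

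For $t\le t_0$ we have $|\bar n_t|\le\frac12$, so $\rE(x,\bar n_t(x))=0$. On $[0,t_0]$, the process $\bX^1$ is therefore also the mean-field process for the zero cost. In particular $\bar m_t=0$, and $\bX^1_t/X^1_0$ is a geometric Brownian motion independent of $I_N$. On $I_N$ we have $R^1_0\le C\sqrt N$. Lemma \ref{lem:samp} and \eqref{eq:core1}, applied to both costs, give
\begin{equation}\label{eq:second}
\EE'\sup_{t\le t_0}\big(\Delta_t^2+\hat\xi_t^2\big)\le C/N,
\end{equation}
with $C$ independent of $\kappa$.

Under $\PP'$ the processes $\bY^2,\dots,\bY^N$ are i.i.d.\ with their original law, and $\EE'\sup_{t\le t_0}|\bY^1_t|\le C\sqrt N$. So \eqref{eq:bilip}, \eqref{eq:second} and the law of large numbers have two consequences.

First, $K\sup_{t\le t_0}\av{|Y_t|}<1$ with $\PP'$-probability tending to one. Until $K\av{|Y_t|}$ reaches one, we have $\rE(x,n_t(x))=0$. By pathwise uniqueness,
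\begin{equation}\label{eq:same}
\PP'\big(X^1=\hat X^1\text{ on }[0,t_0]\big)\to1.
\end{equation}

Second, for each $t\le t_0$, the $1$-Wasserstein distance between $\rho^{Y,N}_t$ and $\bar\rho^Y_t$ tends to zero in $\PP'$-probability. The maps $y\mapsto\omega_{-\beta}(x,y)$ and $y\mapsto y\,\omega_{-\beta}(x,y)$ are Lipschitz, uniformly in $x$. Hence
\begin{equation}\label{eq:unif}
\sup_x|n_t(x)-\bar n_t(x)|\to0\qquad\text{in }\PP'\text{-probability}.
\end{equation}

\step{Step 4: The targets differ by order one.} Let $t\in[t_0/2,t_0]$. By \eqref{eq:mean}, the symmetry of $X_0$ and the central limit theorem, for large $N$,
\[
\EE'|\hat\xi_t|\ge(1-e^{-\lambda t})\,\EE\Big|\frac1N\sum_{j\ge2}X^j_0\Big|\ge c_2N^{-1/2}.
\]
Combine this with \eqref{eq:second} and the inequalities of Paley--Zygmund and Markov. We find $c_3>0$ and $M>1$, independent of $\kappa$ and $t$, such that with $\PP'$-probability at least $c_3$,
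\[
M^{-1}\le\sqrt N|\hat\xi_t|\le M\qquad\text{and}\qquad M^{-1}\le\bX^1_t/X^1_0\le M.
\]
On this event, and for large $N$, the mean value theorem gives
\[
c_4\kappa^s\le\big||\hat X^1_t|^{s+1}-|\bX^1_t|^{s+1}\big|\le c_5\kappa^s,
\]
where $c_4,c_5$ do not depend on $\kappa$. Fix $\kappa$ with $c_5\kappa^s\le1$. Then $|v(\hat X^1_t)-v(\bX^1_t)|\ge c_4\kappa^s/2$ on the same event.

Let $f_t:=n_t(X^1_t)-\bar n_t(\bX^1_t)$. By \eqref{eq:bilip}, \eqref{eq:same} and \eqref{eq:unif}, $\liminf_N\EE'|f_t|^2\ge c_6$. Fatou's lemma gives
\[
\liminf_{N\to\infty}\EE'\int_0^{t_0}|f_t|^2\diff t>0.
\]

\step{Step 5: Conclusion.} The noise is anisotropic, so It\^o's formula gives
\[
\EE'|\eta^1_{t_0}|^2=\EE'\int_0^{t_0}\big(\sigma^2|\eta^1_t-f_t|^2-2\lambda\,\eta^1_t\cdot(\eta^1_t-f_t)\big)\diff t\ge\EE'\int_0^{t_0}\Big(\frac{\sigma^2}2|f_t|^2-C|\eta^1_t|^2\Big)\diff t.
\]
Hence $\EE'\sup_{t\le t_0}|\eta^1_t|^2\ge c_7$ for large $N$. Since $p>2$,
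\[
\Err_p(N,T)^p\ge c_7^{p/2}\,\PP(I_N)\ge c_8N^{-q'/(2s)}.
\]
As $q'/(2sp)<\gamma'$, the theorem follows.\qed

\section{Proof of Theorem \ref{thm:uit}}\label{sec:uit}

We take $\Lambda_0:=16k_0$. Steps 1 and 2 prove part (a), and Steps 3 and 4 prove part (b).

\step{Step 1: Consensus implies \eqref{M}.} A translation changes $C_\rE$ but not $c$ or $s$, so we may assume $z_\infty=0$. Drop the particle index, and let $W$ solve
\[
\diff W=-\lambda W\diff t+\sigma D(W)\diff B,\qquad W_0=Z_0.
\]
By Corollary \ref{cor:one}, $\EE|W_t|\le Ce^{-\lambda t/4}$. The process $V:=\bZ-W$ starts at zero and follows the bounded process $\bA$, so it is square integrable. Put $v(t):=\EE|V_t-\EE V_t|^2$ and $f_t:=\bA_t-\EE V_t$. It\^o's formula and $\hs^2\le\lambda/4$ give
\[
v'\le-2\lambda v+2\lambda\sqrt{v\,\EE|f|^2}+2\hs^2(v+\EE|f|^2)\le-\frac\lambda2v+2\lambda\,\EE|f|^2.
\]
With $w=\omega_{-\beta}(x,\bY_t)$ and $w_0=\omega_{-\beta}(0,0)$ we have
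\[
(\EE w)\big(\bar n_t(x)-\EE V^Y_t\big)=\EE[wW^Y_t]+\EE\big[(w-w_0)(V^Y_t-\EE V^Y_t)\big].
\]
By \eqref{eq:lip}, $\EE|w-w_0|^2\le C(|x|+\EE|\bY_t|)$. The analogous identity holds for $\bar m_t$, and there $\EE|w-w_0|^2\le C\,\EE|\bZ_t|$. Therefore
\[
\EE|f_t|^2\le Ce^{-\lambda t/2}+C\,\EE|\bZ_t|\,v(t).
\]
Since $\EE|\bZ_t|\to0$, we get $v'\le-\frac\lambda4v+Ce^{-\lambda t/2}$ for large $t$. Thus $v(t)+\EE|f_t|^2\le Ce^{-\lambda t/4}$. Moreover $\frac{\mathrm d}{\mathrm dt}\EE V_t=\lambda\,\EE f_t$ and $\EE V_t\to0$, so $|\EE V_t|\le Ce^{-\lambda t/8}$. Altogether,
\[
|\bA_t|\le2K\,\EE|\bZ_t|\le Ce^{-\lambda t/8}.
\]
Corollary \ref{cor:one} with $z=0$, $l=k_0$ and $\mu=\lambda/10$ now gives \eqref{M} for $T=\infty$ and $\nu=\lambda/20$.

\step{Step 2: The stopping time is rarely finite.} Choose $T_0$ with $e^{-\nu T_0}\EE R^1\le S_*/2$, and let $\tau$ be as in Proposition \ref{prop:core}(ii). Put
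\[
\Psi:=|\av R-\EE R^1|+\sup_{t\le\tau}\Delta_t.
\]
By \eqref{eq:mz}, \eqref{eq:core1} and Lemma \ref{lem:samp}, $\EE\Psi^q\le C\varepsilon^q$. On $\{\tau<\infty\}$,
\[
S_*\le S_\tau\le e^{-\nu T_0}\av R+\Delta_\tau\le S_*/2+\Psi.
\]
On this event we thus have $\Psi\ge S_*/2$ and $1+S_\tau\le C\Psi$. Hence
\begin{equation}\label{eq:exit}
\EE\big[(1+S_\tau)^q\one_{\{\tau<\infty\}}\big]\le CN^{-q\gamma_0}.
\end{equation}
Together with \eqref{eq:core2}, this proves (a) with $\Omega_N=\{\tau=\infty\}$.

\step{Step 3: Strong drift implies consensus.} For (b) we need a bound on \eqref{cbo} that holds from every initial configuration. It is proved in Appendix \ref{app:long}.

\begin{lemma}\label{lem:long}
Let $\vartheta\in(0,1]$, $\theta:=\vartheta/(s+1)$ and $\mu_0:=\theta\lambda/8$. There is $\Lambda=\Lambda(s,k,\vartheta)$ such that the following holds if $\lambda\ge\Lambda(1+\log K)\hs^2$. For every initial configuration of \eqref{cbo} there is an adapted $C^1$ process $z$ with $z_0=0$ such that, on $[0,\infty)$ and for all $i$,
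\[
[A^i-z]_{k,\mu_0}+[\dot z]_{k,\mu_0}\le C\,\Xi^i.
\]
Here $\Xi^i:=\av{P^{1+s\theta}}(P^i)^\theta$ and $P^j:=1+|Z^j_0|+S_0$. The constant $C$ depends neither on $N$ nor on the configuration.
\end{lemma}

Take $\vartheta:=\min\{1,\ q-1,\ (q-p)\gamma_0/p\}$ and $\Lambda_1:=\max\{\Lambda_0,2\Lambda\}$. Since $1+\vartheta\le q$, H\"older's inequality gives $\EE\,\Xi^i\le C$. By Lemma \ref{lem:long} and Corollary \ref{cor:one},
\[
\EE|Z^1_t-Z^2_t|\le\EE|Z^1_t-z_t|+\EE|Z^2_t-z_t|\le Ce^{-\mu_0t/2}.
\]
Let $N\to\infty$ for fixed $t$, using Theorem \ref{thm:main} with $p=1$. We obtain
\[
\EE|\bZ^1_t-\EE\bZ^1_t|\le\EE|\bZ^1_t-\bZ^2_t|\le Ce^{-\mu_0t/2}.
\]
Also $|\frac{\mathrm d}{\mathrm dt}\EE\bZ^1_t|\le2\lambda K\,\EE|\bZ^1_t-\EE\bZ^1_t|$, so $\EE\bZ^1_t$ converges. Thus \eqref{mf} reaches consensus, and Steps 1 and 2 apply. We again translate so that $z_\infty=0$; this does not affect $\Lambda$.

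\step{Step 4: The error after $\tau$.} On $\{\tau<\infty\}$, condition on the past up to $\tau$. By the strong Markov property, Lemma \ref{lem:long} applies to the system restarted from $(Z^j_\tau)_j$. For this configuration, $P^j\le(N+1)(1+S_\tau)$ and $\av P=1+2S_\tau$. Hence
\[
\Xi^1\le CN^\vartheta(1+S_\tau)^{1+\vartheta}.
\]
The process $U^1_{\tau+t}$ follows $A^1_{\tau+t}-\bA^1_{\tau+t}$, and $|\bA^1_{\tau+t}|\le Ce^{-\lambda t/8}$. Corollary \ref{cor:one} with $l=k$ and $\mu=\mu_0/2$ gives
\[
\EE\Big[\one_{\{\tau<\infty\}}\sup_{t\ge\tau}|U^1_t|^p\Big]\le C\,\EE\sup_{t\le\tau}|U^1_t|^p+CN^{p\vartheta}\,\EE\big[(1+S_\tau)^{p(1+\vartheta)}\one_{\{\tau<\infty\}}\big].
\]
By the choice of $\vartheta$, we have $p(1+\vartheta)\le q$ and $p\vartheta-q\gamma_0\le-p\gamma_0$. So \eqref{eq:core2} and \eqref{eq:exit} bound the right side by $CN^{-\gamma p}$. Adding \eqref{eq:core2} proves (b).\qed

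\begin{thebibliography}{99}

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{BDEZ} E.~Bayraktar, Z.~Ding, I.~Ekren, and H.~Zhou. Uniform-in-time propagation of chaos for consensus-based minimax algorithm. arXiv:2602.14403, 2026.

\bibitem{BEZ} E.~Bayraktar, I.~Ekren, and H.~Zhou. Uniform-in-time weak propagation of chaos for consensus-based optimization. arXiv:2502.00582, 2025.

\bibitem{BHQ} G.~Borghi, H.~Huang, and J.~Qiu. A particle consensus approach to solving nonconvex-nonconcave min-max problems. arXiv:2407.17373, 2024.

\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.

\bibitem{CLS} Y.-P.~Choi, S.~Lee, and S.~Song. A modified consensus-based optimization model: consensus formation and uniform-in-time propagation of chaos. arXiv:2511.19116, 2025.

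\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34:2973--3004, 2024.

\bibitem{GHKV} N.~Gerber, F.~Hoffmann, D.~Kim, and U.~Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.

\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann, and U.~Vaes. Mean-field limits for consensus-based optimization and sampling. \emph{ESAIM Control Optim. Calc. Var.}, 31, article 74, 2025.

\bibitem{HHK} S.-Y.~Ha, F.~Hoffmann, and D.~Kim. Uniform-in-time propagation of chaos for kinetic consensus-based optimization. arXiv:2605.20697, 2026.

\bibitem{Haug} K.~Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. arXiv:2610.02901, 2026.

\bibitem{HK} H.~Huang and H.~Kouhkouh. Uniform-in-time mean-field limit estimate for the consensus-based optimization. \emph{ESAIM Control Optim. Calc. Var.}, 31, article 69, 2025.

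\bibitem{HW} H.~Huang and J.~Warnett. Well-posedness and mean-field limit estimate of a consensus-based algorithm for min-max problems. arXiv:2602.12886, 2026.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.

\bibitem{Ros} H.~P.~Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem{Szn} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, pages 165--251. Springer, 1991.

\bibitem{Zak} M.~Zakai. Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. \emph{Israel J. Math.}, 5:170--176, 1967.

\end{thebibliography}

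\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{theorem}[Rosenthal \cite{Ros}; von Bahr and Esseen \cite{vBE}]\label{thm:ros}
Let $\varphi^1,\dots,\varphi^N$ be independent centered random vectors in $\RR^d$. For $l\ge2$,
\[
\EE\Big|\sum_j\varphi^j\Big|^l\le C_{l,d}\Big(\sum_j\EE|\varphi^j|^2\Big)^{l/2}+C_{l,d}\sum_j\EE|\varphi^j|^l.
\]
For $1\le l\le2$ the inequality holds without the first term on the right.
\end{theorem}

In particular, for $q>1$,
\begin{equation}\label{eq:mz}
\big(\EE|\av\varphi|^q\big)^{1/q}\le CN^{-\gamma_0}\max_j\big(\EE|\varphi^j|^q\big)^{1/q}.
\end{equation}

The next inequality is due to Zakai \cite{Zak} for a single integral. We include the standard proof for the seminorms used here.

\begin{lemma}\label{lem:zakai}
Let $|\cdot|_*$ be admissible for $l$, and let $M^j_t=\int_0^tG^j\diff B$. Then
\[
\big\||M_t|_*\big\|_l^2\le(l-1)\int_0^t\big\||G_u|_*\big\|_l^2\diff u.
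\]
\end{lemma}

\begin{proof}
The function $u\mapsto|u|_*^l$ is $C^2$. By the Cauchy--Schwarz inequality, its second derivative in a direction $h$ is at most
\[
\big(l(l_*-1)+l(l-l_*)\big)\,|u|_*^{l-l_*}\sum_j\pi_j|u^j|^{l_*-2}|h^j|^2.
\]
Sum this over the columns $h$ of $G$. By H\"older's inequality the sum is at most $l(l-1)|u|_*^{l-2}|G|_*^2$. After localization, It\^o's formula shows that $y(t)=\EE_0|M_t|_*^l$ satisfies
\[
y'\le\tfrac12l(l-1)\,y^{1-2/l}\,\big\||G_t|_*\big\|_l^2,\qquad y(0)=0.
\]
Integrate the resulting bound on the derivative of $(y+\delta)^{2/l}$, and let $\delta\downarrow0$.
\end{proof}

\section{Long-time bound for the particle system}\label{app:long}

\begin{proof}[Proof of Lemma \ref{lem:long}]
We show that the $Y$-population grows at most at a small exponential rate, while the $X$-population contracts at rate $\lambda/2$. It follows that the targets $n_t(X^i_t)$ merge, although their Lipschitz constant in $X^i_t$ depends on the size of the $Y^j_t$. Put
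\[
\zeta:=\frac\theta{4(1+s\theta)}\le\frac14,\qquad\kappa:=k+\frac{\log K}{\log(1+\zeta/2)},\qquad\kappa':=(1+\vartheta)\kappa.
\]
Choose $\Lambda$ so large that $\iota:=\hs\sqrt{\kappa'/\lambda}\le\zeta/8$. Then $K^{1/\kappa}\le1+\zeta/2$ and
\begin{equation}\label{eq:contr}
\Big(1+\frac\zeta2\Big)\frac{(1+\zeta)^{-1}+\iota}{1-\iota}<1.
\end{equation}

For a family $u$, let $\rM(u)$ be the maximum of $\sum_j\pi_j|u^j|$ over probability vectors with all $\pi_j\le K/N$. It bounds every weighted mean of $u$ whose weights lie in $[K^{-1/2},K^{1/2}]$. It is subadditive, and
\[
\rM(u)\le K\av{|u|},\qquad\rM(u)\le K^{1/l}|u|_l.
\]
The second bound is Jensen's inequality, as used for weighted means in \cite{GHKV,CLS}. Let $l\ge\kappa$, and let $e^j,e_0\ge0$ be numbers. Splitting $V^j$ into two parts in the ratio $e^j:e_0$, and applying one bound to each part, we obtain
\begin{equation}\label{eq:split}
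[V^j]_{l,\mu}\le e^j+e_0\ \text{ for all }j\quad\Longrightarrow\quad[\rM(V)]_{l,\mu}\le K\av e+(1+\zeta/2)\,e_0.
\end{equation}

\step{Step 1: Slow growth of $Y$.} Let $[\cdot]=[\cdot]_{\kappa',-\zeta\lambda}$. Since $|n_t(x)|\le\rM(Y_t)$, estimate \ref{L1} gives
\[
(1-\iota)[Y^j]\le C|Y^j_0|+\big((1+\zeta)^{-1}+\iota\big)[\rM(Y)].
\]
By \eqref{eq:split} and \eqref{eq:contr}, $[\rM(Y)]\le CS_0$. Hence $[Y^j]\le CP^j$.

\step{Step 2: Contraction towards a common target.} Suppose that each $V^j$ follows $M+f^j$, where $M$ is a convex combination of the $V^j$ with coefficients at most $K/N$. Define $z$ by $\dot z=\lambda(M-z)$ and $z_0=0$, and put $W^j=V^j-z$. Then $|M-z|\le\rM(W)$ and
\[
\diff W^j=-\lambda(W^j-f^j)\diff t+G^j\diff B,\qquad|G^j|\le\hs\big(|W^j|+\rM(W)+|f^j|\big).
\]
For $l\in\{\kappa,\kappa'\}$ and $\mu\le\lambda/2$, estimate \ref{L1} gives
\begin{equation}\label{eq:W1}
(1-\iota)[W^j]_{l,\mu}\le C|V^j_0|+3[f^j]_{l,\mu}+\iota[\rM(W)]_{l,\mu}.
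\end{equation}
By \eqref{eq:split} and \eqref{eq:contr},
\begin{equation}\label{eq:W2}
\lambda^{-1}[\dot z]_{l,\mu}=[M-z]_{l,\mu}\le[\rM(W)]_{l,\mu}\le\frac CN\sum_j\big(|V^j_0|+[f^j]_{l,\mu}\big).
\end{equation}
Apply this with $V=X$, $M=m$ and $f=0$, and call the resulting process $z^X$. From \eqref{eq:W1}, \eqref{eq:W2} and \ref{L2} we get
\begin{equation}\label{eq:X}
[m-z^X]_{\kappa',\lambda/2}+\big\|\sup_{t\ge0}|z^X_t|\big\|_{\kappa'}\le CS_0,\qquad[X^j-z^X]_{\kappa',\lambda/2}\le CP^j.
\end{equation}

\step{Step 3: The targets of the $Y^i$ merge.} The process $Y^i$ follows $M+f^i$, where $M_t:=n_t(z^X_t)$ and $f^i_t:=n_t(X^i_t)-n_t(z^X_t)$. Use \eqref{eq:id} with $u=\bar u=Y$, then \eqref{eq:lip} and $\min\{1,x\}\le x^\theta$. This gives
\[
|f^i|\le C\av{F^{1+s\theta}}\,|X^i-z^X|^\theta,\qquad F^j:=1+|z^X|+|Y^j|+\rM(Y).
\]
By Step 1 and \eqref{eq:X}, $[F^j]_{\kappa',-\zeta\lambda}\le CP^j$. The parameters satisfy
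\[
\frac{1+s\theta}{\kappa'}+\frac\theta{\kappa'}=\frac1\kappa,\qquad-(1+s\theta)\zeta\lambda+\frac{\theta\lambda}2=2\mu_0.
\]
So H\"older's inequality and \eqref{eq:X} give $[f^i]_{\kappa,2\mu_0}\le C\,\Xi^i$.

Since $\av P\le2P^i$, we have $S_0+\av\Xi\le C\,\Xi^i$. Step 2 with $V=Y$ therefore yields a process $z^Y$ with
\[
[M-z^Y]_{\kappa,2\mu_0}+[\dot z^Y]_{\kappa,2\mu_0}\le C\,\Xi^i.
\]
Put $z=(z^X,z^Y)$, so that $A^i-z=(m-z^X,\ M-z^Y+f^i)$. Lowering the exponent to $k$ and the rate to $\mu_0$ proves the lemma.
\end{proof}

\end{document}
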